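\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\seq}{\mathcal{R}^{\mathrm{seq}}}

\begin{document}

\title{\textbf{Structured Sparsity and the Iterated Logarithm}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how far the Rademacher bounds of Maurer and Pontil can be
improved in the worst case over data with $d$ bounded features or kernels.
For every block diagonal regularizer and sample size $n\geq\log_2 d$, their
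bounds, applied to suitable auxiliary norms, are within a factor
$O(\sqrt{\ln\ln d})$ of the truth. We construct a group Lasso with
overlapping groups for which this factor is lost, whatever auxiliary norms
are used. The obstruction is that the bounds also control the sequential
Rademacher complexity. We prove that for every regularizer the sequential
complexity exceeds the classical one by a factor of at most
$O(\sqrt{\ln\min\{n,\ln d\}})$, and our example shows that this order is
optimal for all $n$ and $d$. In infinite dimensions we obtain a group Lasso
whose classical complexity is of order $1/\sqrt n$ and whose sequential
complexity is of order $\sqrt{(\ln n)/n}$.
\end{abstract}

\section{Introduction}

We examine the sharpness of the generalization bounds which Maurer and Pontil
\cite{MP} proved for regularizers given by an infimum convolution. These
include the Lasso, the group Lasso with and without overlap, and multiple
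kernel learning. Maurer and Pontil observe that their logarithmic factor is
needed in some cases. They also bound one regularizer by comparing it with
another, and they warn that much may be lost in doing so. This leaves open how
close their bounds come to the truth for a \emph{given} regularizer, if the
comparison is made as well as possible.

We answer this question for bounded features and kernels. The largest possible
loss is the square root of an iterated logarithm. It occurs for overlapping
groups, and it equals the largest possible gap between the complexities of
online and statistical learning on such data.
\bigskip

Let $H=\oplus_{j\in J}H_j$ be a direct sum of nonzero real separable Hilbert
spaces, called blocks, where $J$ is at most countable and $2\leq
d=|J|\leq\infty$. Write $P_j$ for the projection onto $H_j$ and
$\|z\|_\infty=\sup_j\|P_jz\|$. A sample $\mathbf x=(x_1,\dots,x_n)\in H^n$ is
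\emph{bounded} if $\|x_i\|_\infty\leq1$ for all $i$. A \emph{family} is an at
most countable, uniformly bounded set $\M$ of symmetric operators on $H$ whose
kernels intersect only in $0$. The regularizer of \cite{MP} and its dual norm
are
\[
\|\beta\|_\M=\inf\Big\{\sum_{M\in\M}\|v_M\|:\sum_{M\in\M}Mv_M=\beta\Big\},
\qquad \|z\|_{\M*}=\sup_{M\in\M}\|Mz\|.
\]
We call $\M$ \emph{diagonal} if its members commute with all the $P_j$. The
families in the examples of \cite{MP} are all diagonal, with the coordinates
or the kernels as blocks. With independent uniform signs $\epsilon_i$, the
Rademacher complexity of the unit ball of $\|\cdot\|_\M$ and its worst case
value are
\[
\R_\M(\mathbf x)=\frac2n\,\E\Big\|\sum_{i=1}^n\epsilon_ix_i\Big\|_{\M*},
\qquad \R_n(\M)=\sup_{\mathbf x\text{ bounded}}\R_\M(\mathbf x).
\]

We recall the two bounds of \cite{MP}. For a family $\N$ put
$\|z\|_{\N,\infty}=\|z\|_{\N*}$ and
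$\|z\|_{\N,p}=(\sum_{N\in\N}\|Nz\|^p)^{1/p}$, and let
$t_N=\sum_i\|Nx_i\|^2$. By Theorem 2 and Section 4 of \cite{MP}, the average
$(2/n)\E\|\sum_i\epsilon_ix_i\|_{\N,p}$ is at most
\begin{align}
&\frac{2^{3/2}}n\sqrt{\sup_Nt_N}
\left(2+\sqrt{\ln\frac{\sum_Nt_N}{\sup_Nt_N}}\,\right)
&&\text{if }p=\infty,\label{mp1}\\
&\frac{2^{3/2}}n\sqrt{\pi p\sum_i\|x_i\|_{\N,p}^2}
&&\text{if }2\leq p<\infty.\label{mp2}
\end{align}
Let $b(\N,p)$ be the supremum of this expression over bounded samples. Taking
$\N=\M$ can be wasteful for trivial reasons, such as redundant operators. We
therefore admit every finite list of families $\N_r$, diagonal or not, and
exponents $p_r\in[2,\infty]$, and define
\[
\B_n(\M)=\inf\Big\{\Big(2\sum_rb(\N_r,p_r)^2\Big)^{1/2}:\
\|z\|_{\M*}^2\leq\sum_r\|z\|_{\N_r,p_r}^2\ \text{for all }z\in H\Big\}.
\]
The Khintchine--Kahane inequality gives $\R_n(\M)\leq\B_n(\M)$. We regard
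$\B_n(\M)$ as the best bound which (\ref{mp1}) and (\ref{mp2}) yield by a
comparison fixed before the sample is seen. By the Cauchy--Schwarz inequality
it also covers comparisons with a sum of norms, up to the factor $\sqrt2$.

A sample is \emph{predictable} if each $x_i$ is a function of
$\epsilon_1,\dots,\epsilon_{i-1}$. Taking the supremum in the definition of
$\R_n(\M)$ over bounded predictable samples gives the sequential Rademacher
complexity $\seq_n(\M)$ of \cite{RST}. Its relevance here comes from a simple
fact, proved in Section \ref{sec:floor}.

\begin{proposition}\label{prop:floor}
For every family $\M$ we have $\R_n(\M)\leq\seq_n(\M)\leq3\,\B_n(\M)$.
\end{proposition}

Our first main result shows that $\B_n$ can be improved by an unbounded
factor. So can any other bound which remains valid for predictable samples.

\begin{theorem}\label{thm:example}
For every integer $S\geq1$ there are a dimension $d$ with $\log_2d\leq16^S$
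and a family $\M_S$ on $\mathbb R^d$, with the coordinates as blocks, such
that $\|\cdot\|_{\M_S}$ is a multiple of an unweighted group Lasso norm with
overlap, and
\[
\R_n(\M_S)\leq\frac{40}{\sqrt n}\quad\text{for all }n,\qquad
\seq_n(\M_S)\geq\sqrt{\frac S{2n}}\quad\text{for all }n\geq S2^S.
\]
\end{theorem}

The groups are described in Section \ref{sec:groups} and the proof is in
Section \ref{sec:groupproof}. Our second main result is a lower bound on
$\R_n(\M)$ which shows that no larger improvement is possible. Put
\[
\ell=\ell(n,d)=1+\big\lfloor\log_2\min\{n,\log_2d\}\big\rfloor .
\]

\begin{theorem}\label{thm:lower}
Let $\M$ be a family on $H$.
\begin{itemize}
\item[\emph{(i)}] We have $\seq_n(\M)\leq230\sqrt\ell\;\R_n(\M)$.
\item[\emph{(ii)}] If $\M$ is diagonal and $d\leq2^n$, then
$\B_n(\M)\leq1000\sqrt\ell\;\R_n(\M)$.
\end{itemize}
\end{theorem}

This is proved in Section \ref{sec:lower}. Part (i) requires no symmetry of
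the regularizer. In finite dimensions it applies to every norm, since every
norm arises from a countable family of rank one operators. The condition
$d\leq2^n$ in (ii) describes, up to a constant in the exponent, the range in
which the usual bound for the Lasso is informative. Together the two theorems
determine the extremal ratios.

\begin{corollary}\label{cor:sharp}
For all $n\geq1$ and $2\leq d\leq\infty$, the supremum of
$\seq_n(\M)/\R_n(\M)$ over all spaces with at most $d$ blocks and all families
is of order $\sqrt{\ell(n,d)}$, with absolute constants. If $d\leq2^n$, the
same holds for the supremum of $\B_n(\M)/\R_n(\M)$ over diagonal families.
\end{corollary}

The logarithm needed for the Lasso and for kernel learning is discussed in
\cite{Cortes}. Maurer, Pontil and Romera-Paredes \cite{MPR} improved the bound
for finite $\N$ by replacing the trace in front of the logarithm with a
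largest eigenvalue. On a constant sample $x_i=z$ their bound equals
$(2+8\sqrt{\ln|\N|})\|z\|_{\N*}/\sqrt n$, so admitting it in the definition of
$\B_n$ would change only constants. The bounds obtained from strong convexity
\cite{KST} are also subject to Theorem \ref{thm:example}, as we explain in
Section \ref{sec:online}.

Comparing $\seq_n$ with $\R_n$ amounts to comparing martingale type with
Rademacher type \cite{SST}. If the data range over an arbitrary set, the ratio
can be of order $\sqrt n$, as it is for the summation operators (see
\cite{Wenzel}). Levy and Duchi \cite{LD} show that online and statistical
rates agree in several geometries, in particular for orthosymmetric,
quadratically convex constraint sets and bounded coordinates. We are not aware
of an earlier determination of the gap for bounded coordinates and general
regularizers.

The closest antecedent of our method is the work on operators defined on
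$\ell_\infty^d$ by Pisier \cite{Pisier} and by Montgomery-Smith and Talagrand
\cite{MST}. The latter compare cotype 2 and $(2,1)$-summing norms up to a
factor $\ln\ln d$. The weights in our proof of Theorem \ref{thm:lower}(ii)
play the role of Pisier's factorizing measure. Trees of doubly exponential
growth are familiar from generic chaining \cite{Talagrand}. If the $\ell$
scales of the problem are estimated one at a time, the factor in Theorem
\ref{thm:lower}(i) comes out as $\ell$. The square root requires Lemma
\ref{lem:key}, which reproduces all the scales with a single sample.

\bigskip
Section \ref{sec:examples} illustrates the results and contains the
construction, and Section \ref{sec:proofs} contains the proofs. Section
\ref{sec:infinite} carries the construction to infinite dimensions, and the
last section lists some remaining questions.

\section{Examples}\label{sec:examples}

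When $H=\mathbb R^J$ the blocks are the coordinates, and $x_{ij}$ denotes the
$j$-th coordinate of $x_i$.

\subsection{The Lasso and Kernel Learning}

For $\M=\{P_j:j\in J\}$ and $d\leq2^n$ the three quantities $\R_n$, $\seq_n$
and $\B_n$ are all of order $\sqrt{(\ln d)/n}$. The upper bound follows from
(\ref{mp1}) and Proposition \ref{prop:floor}. The lower bound is given by the
standard design recalled in Lemma \ref{lem:signs}, with
$k=\lfloor\log_2d\rfloor$.

If $H_j$ is the feature space of a kernel $K_j$, boundedness means
$K_j(x,x)\leq1$. Theorem \ref{thm:lower}(ii) then applies to every diagonal
way of combining the kernels, including weights, overlapping groups of kernels
and cone constraints. For finite $d$, unequal bounds
$K_j(x,x)\leq\sigma_j^2$ are handled by rescaling the blocks.

\subsection{Overlapping Groups}\label{sec:groups}

We now define the family of Theorem \ref{thm:example}. Throughout the paper
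\[
k_s=2^s,\qquad C_s=\{-1,1\}^{k_s},\qquad m_s=|C_s|=2^{k_s}.
\]
Fix $S$ and consider the tree of words of length at most $S$ over the alphabet
$C_1\times\dots\times C_S$. The root is the empty word. Words of length $S$
are \emph{leaves} and the other words are \emph{inner nodes}. There are fewer
than $Q=2^{S2^{S+1}}$ inner nodes, and we identify them with distinct elements
of the field $\mathbb F_Q$.

For $1\leq s\leq S$ let $J_s$ consist of $m_s^S2^{S-s}$ copies of each
polynomial of degree less than $2S$ over $\mathbb F_Q$. The set of coordinates
$J$ is the disjoint union of the $J_s$. Thus $d\leq Q^{2S}m_S^S2^S$ and
\[
\log_2d\leq4S^22^S+S2^S+S\leq16^S.
\]
Fix maps $\chi_s:\mathbb F_Q\to C_s$ with fibres of equal size. If $j\in J_s$
is a copy of the polynomial $f$ and $v$ is an inner node, write
$j(v)=\chi_s(f(v))$. By polynomial interpolation, as in \cite{Joffe},
\begin{equation}\label{indep}
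\parbox{0.8\textwidth}{for $j$ uniform in $J_s$, the values $j(v)$ at any $2S$
or fewer distinct inner nodes are independent and uniform in $C_s$.}
\end{equation}
For a word $v=(v_1,\dots,v_t)$, with $v_r^s$ the $s$-th component of the
letter $v_r$, let
\[
A_s(v)=\{j\in J_s:\ j(v_1,\dots,v_{r-1})=v_r^s\text{ for }r=1,\dots,t\}.
\]
Then $|A_s(v)|=m_s^{-t}|J_s|$. For a leaf $\omega$ this equals $\Lambda/k_s$,
where $\Lambda=Q^{2S}2^S$. Each leaf defines a group
$G_\omega=\bigcup_sA_s(\omega)$. The groups have equal size, and they cover
$J$, because for a given $j$ the letters can be chosen successively. Let
$\M_S$ consist of the coordinate projections onto the groups, each multiplied
by $(S\Lambda)^{-1/2}$. Then $\|\cdot\|_{\M_S}$ is a multiple of the norm of
\cite{JOV}, and
\begin{equation}\label{dual}
\|z\|_{\M_S*}^2=\max_\omega\frac1S\sum_{s=1}^S\frac1{k_s}\cdot
\frac1{|A_s(\omega)|}\sum_{j\in A_s(\omega)}z_j^2 .
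\end{equation}

The mechanism is as follows. A predictable sample can walk down the tree and
profit at each of the $S$ steps from each of the $S$ scales. We will see that
a fixed sample must essentially divide the steps of a branch among the scales.

\subsection{Online Learning and Strong Convexity}\label{sec:online}

Consider online linear optimization over the unit ball of $\|\cdot\|_\M$ with
loss vectors satisfying $\|x\|_\infty\leq1$. The minimax regret after $n$
rounds lies between $n\seq_n(\M)/2$ and $n\seq_n(\M)$ \cite{RST}. By Theorem
\ref{thm:lower}(i) it is $O(n\sqrt\ell\,\R_n(\M))$ for every regularizer, and
by Theorem \ref{thm:example} this order is attained.

The Rademacher bounds of \cite{KST} use a function which is strongly convex on
the class, here with respect to the $\ell_1$-norm. The same function gives an
average regret bound of the same order through mirror descent \cite{SST}. For
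$\M_S$ and $n\geq S2^S$, every such bound is therefore at least of order
$\sqrt{S/n}$. Although strongly convex regularization attains the optimal
online rate in all finite dimensional symmetric geometries \cite{GSJ}, it
cannot certify the Rademacher complexity of this group Lasso.

\section{Proofs}\label{sec:proofs}

After collecting the tools we prove Proposition \ref{prop:floor}, Theorem
\ref{thm:lower} and Theorem \ref{thm:example}, in this order.

\subsection{Notation and Auxiliary Results}

We abbreviate $\|\cdot\|_{\M*}$ to $\|\cdot\|_*$, and write $\|f\|_{L_p}$ for
the $L_p$-norm of a real random variable. The depth of a node $v$ in a tree is
$|v|$. We use the following known inequalities. Part (a) is from \cite{LO},
part (b) from \cite{Bonami}, and parts (c) and (d) are in \cite{Pinelis}.

\begin{theorem}\label{thm:tools}
Let $2\leq p<\infty$.
\begin{itemize}
\item[\emph{(a)}] For vectors $y_i$ in a normed space,
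$\E\|\sum_i\epsilon_iy_i\|^2\leq2(\E\|\sum_i\epsilon_iy_i\|)^2$.
\item[\emph{(b)}] A real polynomial $f$ of degree at most $r$ in the signs
satisfies $\|f\|_{L_p}\leq(p-1)^{r/2}\|f\|_{L_2}$.
\item[\emph{(c)}] Let $f$ be a sum of martingale differences in a separable
Hilbert space, bounded in norm by constants $c_i$ with $\sum_ic_i^2\leq1$.
Then $\Pr\{\|f\|>u\}\leq2e^{-u^2/2}$ for $u>0$.
\item[\emph{(d)}] In any space $L_p$ we have
$\|y+z\|^2+\|y-z\|^2\leq2\|y\|^2+2(p-1)\|z\|^2$.
\end{itemize}
\end{theorem}

Put $\rho=\sqrt n\,\R_n(\M)/2$, which we may assume to be finite. By
homogeneity every fixed sample satisfies
\begin{equation}\label{rho}
\E\Big\|\frac1{\sqrt n}\sum_i\epsilon_ix_i\Big\|_*\leq\rho\max_i\|x_i\|_\infty .
\end{equation}
Part (a) gives $\E|\sum_i\epsilon_i|\geq\sqrt{n/2}$, so a constant sample
shows that
\begin{equation}\label{const}
\|z\|_*\leq\sqrt2\,\rho\,\|z\|_\infty\qquad\text{for all }z\in H.
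\end{equation}

The next lemma is the usual lower bound design for the Lasso.

\begin{lemma}\label{lem:signs}
Let $I\subseteq\{1,\dots,n\}$ and $1\leq k\leq|I|$. There are vectors
$\theta(c)\in\{-1,0,1\}^I$, indexed by $c\in\{-1,1\}^k$, and functions
$\hat c\in\{-1,1\}^k$ and $Z\geq0$ of $(\epsilon_i)_{i\in I}$ such that
\[
\sum_{i\in I}\epsilon_i\theta_i(\hat c)=Z
=\max_c\Big|\sum_{i\in I}\epsilon_i\theta_i(c)\Big|,
\qquad\E Z\geq\tfrac12\sqrt{k|I|}.
\]
\end{lemma}

\begin{proof}
Choose $k$ disjoint subsets of $I$, each of size
$\lfloor|I|/k\rfloor\geq|I|/(2k)$. Let $\theta(c)$ equal $c_r$ on the $r$-th
subset and vanish outside the subsets. Let $\hat c_r$ be the sign of the sum
of the $\epsilon_i$ over the $r$-th subset, with $\hat c_r=1$ for a zero sum.
Let $Z$ be the sum of the absolute values of these $k$ sums. The identities
are immediate, and Theorem \ref{thm:tools}(a) gives
$\E Z\geq k\sqrt{|I|/(4k)}$.
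\end{proof}

\subsection{Comparison Bounds and Predictable Samples}\label{sec:floor}

\begin{proof}[Proof of Proposition \ref{prop:floor}]
The first inequality is clear, and $\seq_1=\R_1\leq\B_1$. Let $n\geq2$, let
$\mathbf x$ be bounded and predictable, and put $f=\sum_i\epsilon_ix_i$. It
suffices to show that
\begin{equation}\label{second}
\frac4{n^2}\,\E\|f\|_{\N,p}^2\leq12\,b(\N,p)^2
\end{equation}
whenever the right hand side is finite. Indeed, summing (\ref{second}) over an
admissible list gives $\seq_n(\M)^2\leq6\,\B_n(\M)^2$.

Let $p<\infty$. Gaussian variables embed $H$, and hence $\ell_p(H)$,
isometrically in an $L_p$ space. Applying Theorem \ref{thm:tools}(d)
conditionally at each step gives
\begin{equation}\label{smooth}
\E\|f\|_{\N,p}^2\leq(p-1)\,n\sup_{\|z\|_\infty\leq1}\|z\|_{\N,p}^2 .
\end{equation}
Since $b(\N,p)^2$ is $8\pi p/n$ times the same supremum, (\ref{second})
follows.

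For the exponent $\infty$, let $a$ and $\sigma$ be the suprema of
$\|z\|_{\N*}^2$ and $\|z\|_{\N,2}^2$ over $\|z\|_\infty\leq1$. The function
$g(u,v)=u(2+\ln(v/u))$ is homogeneous of degree one, and increasing in each
variable on $0<u\leq v$. The square of (\ref{mp1}) is at least
$8n^{-2}g(\sup t_N,\sum t_N)$. Take samples containing
$\lfloor n/2\rfloor\geq n/3$ copies of each of two vectors, and let these
vectors approach the two suprema. This gives
\[
b(\N,\infty)^2\geq\frac8{3n}\,g(a,\sigma).
\]
In particular $a$ and $\sigma$ are finite. With $q=2+\ln(\sigma/a)$ we have
$\|z\|_{\N,q}\leq\sqrt a\,(\sigma/a)^{1/q}\leq e\sqrt a$ for
$\|z\|_\infty\leq1$. Now (\ref{smooth}) yields
\[
\E\|f\|_{\N*}^2\leq\E\|f\|_{\N,q}^2\leq e^2nqa=e^2n\,g(a,\sigma),
\]
and (\ref{second}) follows because $3e^2/2<12$.
\end{proof}

\subsection{Lower Bounds for Every Regularizer}\label{sec:lower}

In this section $J$ is finite. This suffices for Theorem \ref{thm:lower}(i).
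Indeed, a predictable sample involves finitely many vectors, which can be
approximated by their projections onto finitely many blocks, and the proof
uses only that $\|\cdot\|_*$ is a continuous norm. Put
\[
L=\ell-1,\qquad\delta_s=8^{-k_s},
\]
so that $k_L\leq\min\{n,\log_2d\}<k_{L+1}$.

The following lemma is the main step. It concerns an adapted sequence whose
terms become larger and rarer as time goes on. The bound does not depend on
the number of terms.

\begin{lemma}\label{lem:key}
Let $\F_0\subseteq\dots\subseteq\F_L$ be $\sigma$-fields on a finite
probability space. For $1\leq s\leq L$ let $Y_s$ be an $\F_s$-measurable
random vector in $H$ with
\[
\|Y_s\|_\infty\leq\sqrt{k_s}\qquad\text{and}\qquad
\Pr\{P_jY_s\neq0\mid\F_{s-1}\}\leq\delta_s\quad\text{for all }j.
\]
Then $\E\|Y_1+\dots+Y_L\|_*\leq18\rho$.
\end{lemma}

\begin{proof}
We may assume that $L\geq1$ and, by the tower property, that $\F_0$ is
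trivial. We construct a random sample, independent of the signs, whose
Rademacher sum has a conditional expectation close to a copy of $\sum_sY_s$.

\emph{A random tree.} The nodes of depth $s\leq L$ are the sequences
$v=(c_1,\dots,c_s)$ with $c_r\in C_r$. For $s\geq1$ there are
$n_s=4^{k_s-1}$ of them. Since $n_s\delta_s=2^{-k_s}/4$,
\begin{equation}\label{small}
\sum_{s\geq1}n_s\delta_s\leq\sum_{s\geq1}n_s\delta_s\sqrt{k_s}\leq\frac18 .
\end{equation}
The root carries the whole probability space as its atom. A node $v$ of depth
$s\geq1$ receives a label $(\alpha_v,A_v)$, drawn with fresh randomness and
depending only on the atom $\alpha$ of its parent. First, $\alpha_v$ is an
atom of $\F_s$ drawn from $\Pr\{\cdot\mid\alpha\}$, and we let $Y_v$ be the
value of $Y_s$ on $\alpha_v$. The set $A_v\subseteq J$ contains every $j$ with
$P_jY_v\neq0$. Each other $j$ is included with probability
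$(\delta_s-\gamma_j)/(1-\gamma_j)$, where
$\gamma_j=\Pr\{P_jY_s\neq0\mid\alpha\}$. Thus $j\in A_v$ has conditional
probability exactly $\delta_s$, whatever the label of the parent.

The labels can be generated first along a given branch and then at the
remaining nodes in order of depth. This proves the following property.
\begin{equation}\label{off}
\parbox{0.8\textwidth}{Fix $j$ and a branch from the root to depth $L$. Given
the labels on the branch, the events $\{j\in A_u\}$, for $u$ off the branch,
are independent and have probabilities $\delta_{|u|}$.}
\end{equation}
Let $T_v$ be the sum of the $Y_u$ along the path from the root to $v$,
including $v$. For $|v|=s$ we have
$\|T_v\|_\infty\leq\sum_{r\leq s}\sqrt{k_r}\leq4\sqrt{k_s}$.

\emph{The sample.} Say that a node $v$ of depth $s\geq1$ \emph{owns} $j$ if
$j\in A_v$ and $j\notin A_u$ for every other node $u$ of depth at least $s$.
Each $j$ has at most one owner. Apply Lemma \ref{lem:signs} with
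$I=\{1,\dots,n\}$ and $k=k_s$ to obtain $\theta(c)$ for $c\in C_s$, together
with $\hat c_s$ and $Z_s$. Put
\[
\kappa_s=\frac{\E Z_s}{\sqrt n}\geq\frac{\sqrt{k_s}}2,\qquad
q_s=\prod_{r=s}^L(1-\delta_r)^{n_r-1}\geq\frac12,
\]
where the last inequality follows from (\ref{small}). If
$v=(c_1,\dots,c_s)$ owns $j$, define
\[
P_jx_i=\frac{\theta_i(c_s)}{\kappa_sq_s}\,P_jT_v\qquad(1\leq i\leq n).
\]
If $j$ has no owner let $P_jx_i=0$. Then $\|x_i\|_\infty\leq16$. We take the
signs independent of the labels, so by (\ref{rho}) the vector
$\xi=n^{-1/2}\sum_i\epsilon_ix_i$ satisfies $\E\|\xi\|_*\leq16\rho$.

\emph{The conditional expectation.} The signs select the branch with nodes
$\hat v_s=(\hat c_1,\dots,\hat c_s)$. Let $\Pi$ be the sequence of labels on
this branch. The labels have the same joint law along every fixed branch, so
$\Pi$ is independent of the signs. The vector $T=T_{\hat v_L}$ is a function
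of $\Pi$ and has the law of $\sum_sY_s$.

Fix $j$ and split $P_j\xi$ into two parts, according to whether the owner of
$j$ is on or off the selected branch. Let $s$ be the largest index with
$j\in A_{\hat v_s}$, which is determined by $\Pi$. If there is no such index,
then $P_jT$ and the first part both vanish. Otherwise $P_jT_{\hat v_s}=P_jT$,
and $\hat v_s$ is the only node of the branch which can own $j$. Given $\Pi$
and the signs, it does so with probability $q_s$, by (\ref{off}). Given $\Pi$
and the signs, the first part therefore has expectation
$Z_sP_jT/(\sqrt n\,\kappa_s)$. Given $\Pi$ alone, it has expectation $P_jT$.

Given $\Pi$ and the signs, a node of depth $r$ off the branch owns $j$ with
probability at most $\delta_r$. In that case
$\|P_j\xi\|\leq8\sqrt{k_r}\,Z_r/(\sqrt n\,\kappa_r)$. So the expectation of
the second part given $\Pi$ has norm at most
$8\sum_rn_r\delta_r\sqrt{k_r}\leq1$.

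We have shown that $\|\E[\xi\mid\Pi]-T\|_\infty\leq1$. Jensen's inequality and
(\ref{const}) give $\E\|T\|_*\leq16\rho+\sqrt2\rho\leq18\rho$.
\end{proof}

To use the lemma we cut a martingale into $\ell$ periods of time and about
$\ell$ ranges of magnitude, and sum along the diagonals of the resulting
array.
\medskip

\begin{proof}[Proof of Theorem \ref{thm:lower}(i)]
Let $\mathbf x$ be bounded and predictable. Since $\ell\leq2^L\leq n$, we can
split $\{1,\dots,n\}$ into consecutive intervals $I_1,\dots,I_\ell$ of length
at most $2n/\ell$. Put
\[
\zeta_t=\sqrt{\frac\ell{2n}}\sum_{i\in I_t}\epsilon_ix_i .
\]
Let $\mathcal G_t$ be generated by the signs in the first $t$ intervals, with
$\mathcal G_t$ trivial for $t\leq0$ and $\mathcal G_t=\mathcal G_\ell$ for
$t>\ell$. We have $\E\|P_j\zeta_t\|^2\leq1$. With $u_s=3\sqrt{k_s}$, Theorem
\ref{thm:tools}(c) gives
\begin{equation}\label{tail}
\Pr\{\|P_j\zeta_t\|>u_s\mid\mathcal G_{t-1}\}\leq2e^{-9k_s/2}\leq\delta_s .
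\end{equation}
Write $\zeta_t=\sum_{s=0}^{L+1}\zeta_{t,s}$. Here $\zeta_{t,0}$ retains the
blocks of $\zeta_t$ with norm at most $u_1$, the vector $\zeta_{t,s}$ retains
those with norm in $(u_s,u_{s+1}]$ for $1\leq s\leq L$, and $\zeta_{t,L+1}$
retains the rest.

By (\ref{const}) we have $\|\zeta_{t,0}\|_*\leq6\rho$. If $k_{L+1}>n$ then
$\zeta_{t,L+1}=0$, because $\|\zeta_t\|_\infty\leq\sqrt{2n}$. Otherwise
$d<2^{k_{L+1}}$, and the Cauchy--Schwarz inequality with (\ref{tail}) gives
\[
\E\|\zeta_{t,L+1}\|_\infty\leq\sum_j\E\|P_j\zeta_{t,L+1}\|
\leq d\sqrt{\delta_{L+1}}\leq1 .
\]
In both cases $\E\|\zeta_{t,L+1}\|_*\leq\sqrt2\rho$.

The pairs $(t,s)$ with $1\leq t\leq\ell$ and $1\leq s\leq L$ lie on fewer than
$2\ell$ diagonals $s-t=h$. Fix $h$ and put $\F_s=\mathcal G_{s-h}$. Let
$Y_s=\zeta_{s-h,s}/(3\sqrt2)$ if $1\leq s-h\leq\ell$, and $Y_s=0$ otherwise.
By (\ref{tail}) and the identity $u_{s+1}=3\sqrt{2k_s}$, Lemma \ref{lem:key}
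applies. The sum of the $\zeta_{t,s}$ along a diagonal thus has expected norm
at most $54\sqrt2\rho$. Altogether
\[
\E\Big\|\sum_i\epsilon_ix_i\Big\|_*
\leq\sqrt{\frac{2n}\ell}\,\big(6+\sqrt2+108\sqrt2\big)\,\ell\rho
\leq230\sqrt{n\ell}\,\rho .
\]
Multiplying by $2/n$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}(ii)]
For $A\subseteq J$ let $\varphi(A)$ be the supremum of $\|z\|_*$ over the
vectors with $\|z\|_\infty\leq1$ whose blocks vanish outside $A$. We claim
that for $1\leq s\leq L$ there is a strictly positive probability vector $w_s$
on $J$ such that
\begin{equation}\label{weights}
w_s(A)\leq\delta_s\quad\Longrightarrow\quad\varphi(A)\leq18\rho/\sqrt{k_s}.
\end{equation}
Let $\mathcal A$ be the collection of sets which violate the conclusion, and
suppose that it is nonempty. For $A\in\mathcal A$ choose a vector $z_A$ which
witnesses the violation. Every random member $A$ of $\mathcal A$ satisfies
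$\max_j\Pr\{j\in A\}>\delta_s$. Otherwise the sequence with
$Y_s=\sqrt{k_s}z_A$, all other terms zero and $\F_{s-1}$ trivial would
contradict Lemma \ref{lem:key}. The minimax theorem for finite games now gives
a probability vector $w_s$ with $w_s(A)>\delta_s$ for all $A\in\mathcal A$. A
small perturbation makes it strictly positive, which proves the claim.

For $z\neq0$ define
\[
\nu_s(z)=\Big(\sum_jw_s(j)\|P_jz\|^{k_s}\Big)^{1/k_s}\quad(1\leq s\leq L),
\qquad\nu_{L+1}(z)=\|z\|_\infty .
\]
Let $E_0=J$ and $E_s=\{j:\|P_jz\|>8\nu_s(z)\}$, so that $E_{L+1}$ is empty.
For $1\leq s\leq L$ Markov's inequality gives $w_s(E_s)\leq\delta_s$, and so
$\varphi(E_s)\leq18\rho/\sqrt{k_s}$. By (\ref{const}) this last bound also
holds for $s=0$. Let $z^{(s)}$ retain those blocks $j$ of $z$ for which $s$ is
the first index with $j\notin E_s$. These blocks belong to $E_{s-1}$ and have
norm at most $8\nu_s(z)$. Since $\M$ is diagonal, the vectors $Mz^{(s)}$ are
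mutually orthogonal for each $M\in\M$. Hence
\[
\|z\|_*^2\leq\sum_{s=1}^{L+1}\|z^{(s)}\|_*^2
\leq\sum_{s=1}^{L+1}\frac{2(144\rho)^2}{k_s}\,\nu_s(z)^2 .
\]
This is a comparison of the kind admitted in $\B_n$. For $s\leq L$ the norm
$\nu_s$ comes from the family $\{w_s(j)^{1/k_s}P_j\}$ with exponent $k_s$, for
which $b^2\leq8\pi k_s/n$. The norm $\nu_{L+1}$ comes from $\{P_j\}$ with
exponent $\infty$, for which $b^2\leq8(2+\sqrt{\ln d})^2/n$. As $d\leq2^n$ we
have $\log_2d<k_{L+1}$, so $b^2\leq48k_s/n$ in every case. By homogeneity
\[
\B_n(\M)^2\leq2\ell\cdot2(144\rho)^2\cdot\frac{48}n
=48\cdot144^2\,\ell\,\R_n(\M)^2\leq10^6\,\ell\,\R_n(\M)^2 .
\]
\end{proof}

\subsection{Bounds for the Overlapping Groups}\label{sec:groupproof}

We return to the tree and the notation of Section \ref{sec:groups}, with
$\M=\M_S$. The upper bound needs only the empirical second moments of the
coordinates.

\begin{lemma}\label{lem:fixed}
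Let $\mathbf x$ be a fixed sample with $\sum_ix_{ij}^2\leq n$ for all $j$, and
put $\xi=n^{-1/2}\sum_i\epsilon_ix_i$. Then for $\tau\geq0$
\[
\Pr\Big\{\|\xi\|_*^2>340+\frac{17\tau}S\Big\}\leq2e^{-\tau}.
\]
Consequently $\E(\|\xi\|_*^2-340)_+\leq34/S$.
\end{lemma}

\begin{proof}
Let $F_s(v)$ be the average of $\xi_j^2$ over $j\in A_s(v)$. For an inner node
$v$ and $c\in C_s$, let $F_s(v,c)$ be the average over
$\{j\in A_s(v):j(v)=c\}$. This is the value of $F_s$ at every child of $v$
whose last letter has $s$-th component $c$. Put
\[
D_s(v,c)=F_s(v,c)-F_s(v),\qquad \eta_s(v)=\sum_{c\in C_s}\E D_s(v,c)^2 .
\]
We have $\E\xi_j^2\leq1$ and $\E\xi_j^4\leq3$. Theorem \ref{thm:tools}(b)
gives $\|\xi_j^2\|_{L_p}\leq2p$, and hence
\begin{equation}\label{Fmoment}
\|F_s(v,c)\|_{L_p}\leq2p\qquad(p\geq1).
\end{equation}

\emph{Step 1: orthogonality.} Fix $s$ and an inner node $u$, and write
$m=m_s$. Let $V_h(u)$ be the set of inner nodes which lie $h\geq0$ generations
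below $u$. We claim that
\begin{equation}\label{bessel}
\sum_{v\in V_h(u)}\eta_s(v)\leq3m^{h+2}.
\end{equation}
Give $A_s(u)$ its uniform probability measure, and for $v\in V_h(u)$ consider
the function
\[
g_{v,c}(j)=m^h\,\mathbf 1\{j\in A_s(v)\}\,\big(m\mathbf 1\{j(v)=c\}-1\big).
\]
Its inner product with $(\xi_j^2)_j$ is $D_s(v,c)$, and its squared norm is
$m^h(m-1)$. Let $v'\neq v$ be another member of $V_h(u)$. The product
$\mathbf 1_{A_s(u)}g_{v,c}g_{v',c}$ equals $m\mathbf 1\{j(v)=c\}-1$ times a
function of the values of $j$ at no more than $2S-1$ nodes, all different from
$v$. By (\ref{indep}) it has mean zero on $J_s$. So for fixed $c$ the
$g_{v,c}$ are orthogonal, and Bessel's inequality gives
\[
\sum_{v\in V_h(u)}D_s(v,c)^2\leq\frac{m^{h+1}}{|A_s(u)|}\sum_{j\in A_s(u)}\xi_j^4 .
\]
Taking expectations and summing over $c$ proves (\ref{bessel}).

\emph{Step 2: heavy and light nodes.} Call $v\in V_h(u)$
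\emph{$(s,u)$-heavy} if $v=u$ or $\eta_s(v)>m^{-2h-2}$, and
\emph{$(s,u)$-light} otherwise. This classification depends on the sample but
not on the signs. By (\ref{bessel}), $V_h(u)$ contains at most $3m^{3h+4}$
heavy nodes. Define
\[
W_{s,u}=\sum_{h\geq1}\max\{|D_s(v,c)|:\ v\in V_h(u)\text{ is $(s,u)$-light},\ c\in C_s\},
\]
where an empty maximum is zero. Each $D_s(v,c)$ has degree at most two in the
signs. Let $p\geq4$. By Theorem \ref{thm:tools}(b) and (\ref{bessel}), the
$L_p$-norm of the $h$-th maximum is at most
\[
p\Big(\sum_{v,c}\|D_s(v,c)\|_{L_2}^p\Big)^{1/p}
\leq p\Big(\sum_v\eta_s(v)^2\Big)^{1/4}\leq p\,(3m^{-h})^{1/4},
\]
with $v$ running over the light nodes of $V_h(u)$. Since $m\geq4$, summation
over $h$ gives $\|W_{s,u}\|_{L_p}\leq4p$. Together with (\ref{Fmoment}),
Markov's inequality now yields, for $p\geq4$,
\begin{equation}\label{markov}
\Pr\{F_s(v,c)>2ep\}\leq e^{-p},\qquad\Pr\{W_{s,u}>4ep\}\leq e^{-p}.
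\end{equation}

\emph{Step 3: a union bound over chains.} For $1\leq s\leq S$, a \emph{chain}
of length $s$ is a sequence of inner nodes $(u_0,\dots,u_s)$ in which $u_0$ is
the root and $u_r$ is $(r,u_{r-1})$-heavy for $1\leq r\leq s$. Its
\emph{cost} is
\[
\lambda_s=5\sum_{r=1}^sk_r(h_r+1)\geq10,\qquad\text{where }h_r=|u_r|-|u_{r-1}|.
\]
Since $3m_r^{3h+5}\leq m_r^{6(h+1)}$ and $m_r^6e^{-5k_r}\leq1/3$, we have
\[
m_r\sum_{h\geq0}3m_r^{3h+4}e^{-5k_r(h+1)}\leq\frac12 .
\]
By the count of heavy nodes and induction on $s$, the sum of
$m_se^{-\lambda_s}$ over all chains of length $s$ is at most $2^{-s}$. Apply
(\ref{markov}) with $p=\lambda_s+\tau$ and use $6e<17$. With probability at
least $1-2e^{-\tau}$ we obtain
\begin{equation}\label{event}
F_s(u_s,c)+W_{s,u_{s-1}}\leq17(\lambda_s+\tau)
\end{equation}
simultaneously for all $s$, all chains of length $s$ and all $c\in C_s$.

\emph{Step 4: dividing a branch among the scales.} Suppose that (\ref{event})
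holds and let $\omega$ be a leaf. Starting from the root $u_0$, let $u_s$ be
the deepest $(s,u_{s-1})$-heavy inner node on the path from $u_{s-1}$ to
$\omega$. It exists because $u_{s-1}$ is itself heavy, and this defines a
chain of length $S$. The inner nodes strictly below $u_s$ on the path are
$(s,u_{s-1})$-light and belong to distinct generations. Let $c$ be the $s$-th
component of the letter of $\omega$ which follows $u_s$. Telescoping along the
path gives
\[
F_s(\omega)\leq F_s(u_s,c)+W_{s,u_{s-1}}\leq17(\lambda_s+\tau).
\]
All the $u_r$ lie on one branch, so $\sum_rh_r\leq S$. Therefore
\[
\sum_{s=1}^S\frac{\lambda_s}{k_s}
=5\sum_{r=1}^S(h_r+1)\sum_{s=r}^S\frac{k_r}{k_s}\leq20S .
\]
As $\sum_s1/k_s\leq1$, we get
$S^{-1}\sum_sF_s(\omega)/k_s\leq340+17\tau/S$ for every leaf. By (\ref{dual})
this is the tail bound. Integrating it gives the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:example}]
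Lemma \ref{lem:fixed} gives $\E\|\xi\|_*^2\leq374$ for every bounded sample,
so $\R_n(\M_S)\leq40/\sqrt n$.

Now let $n\geq S2^S$. Choose consecutive intervals $I_1,\dots,I_S$ of length
$\lfloor n/S\rfloor\geq\max\{k_S,n/(2S)\}$, and put $x_i=0$ outside their
union. Lemma \ref{lem:signs}, with $I=I_t$ and $k=k_s$, provides
$\theta^{t,s}$, $\hat c_{t,s}$ and $Z_{t,s}$. The signs in $I_t$ determine the
letter $\omega_t=(\hat c_{t,1},\dots,\hat c_{t,S})$. For $i\in I_t$ and
$j\in J_s$ set
\[
x_{ij}=\theta^{t,s}_i\big(j(\omega_1,\dots,\omega_{t-1})\big).
\]
This sample is bounded and predictable. Let
$\omega=(\omega_1,\dots,\omega_S)$. If $j\in A_s(\omega)$, then
$j(\omega_1,\dots,\omega_{t-1})=\hat c_{t,s}$ for every $t$, and so
$\sum_i\epsilon_ix_{ij}=\sum_tZ_{t,s}$. The last sum has expectation at least
$\sqrt{Snk_s/8}$. Using the leaf $\omega$ in (\ref{dual}), and then Jensen's
inequality for the Euclidean norm, we find
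\[
\E\Big\|\sum_i\epsilon_ix_i\Big\|_*
\geq\Big(\sum_{s=1}^S\frac{(\E\sum_tZ_{t,s})^2}{Sk_s}\Big)^{1/2}
\geq\sqrt{\frac{Sn}8}.
\]
Multiplying by $2/n$ gives the lower bound.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sharp}]
The upper bounds follow from Theorem \ref{thm:lower}, as $\ell$ is
nondecreasing in $d$. Both ratios are at least $1$, which settles the case
$\ell\leq4$. For $\ell\geq5$ take $S=\lfloor(\ell-1)/4\rfloor\geq\ell/8$. Then
$S2^S\leq16^S\leq\min\{n,\log_2d\}$, so $\M_S$ has at most $d$ coordinates and
$\seq_n(\M_S)/\R_n(\M_S)\geq\sqrt\ell/160$. The family $\M_S$ is diagonal, and
Proposition \ref{prop:floor} gives
$\B_n(\M_S)/\R_n(\M_S)\geq\sqrt\ell/480$.
\end{proof}

\section{Extension to the Infinite Dimensional Case}\label{sec:infinite}

A principal aim of \cite{MP} is to obtain the rate $1/\sqrt n$ in infinite
dimensions, under a second moment condition. The deviations in Lemma
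\ref{lem:fixed} shrink as $S$ grows. This lets us combine the examples into
one regularizer which has the rate $1/\sqrt n$, although no comparison
admitted in $\B_n$ can prove it.

\begin{theorem}\label{thm:infinite}
There is a family $\M$ on $\ell_2(\mathbb N)$, consisting of positive
multiples of projections onto finite groups of coordinates, such that for all
$n$
\[
\R_n(\M)\leq\frac{41}{\sqrt n}\qquad\text{and}\qquad
3\,\B_n(\M)\geq\seq_n(\M)\geq\sqrt{\frac{\log_2n}{6n}}.
\]
\end{theorem}

By Theorem \ref{thm:lower}(i) the sequential complexity of this family is of
exact order $\sqrt{(\ln n)/n}$. So a single regularizer attains the largest
possible gap at every sample size.
\medskip

\begin{proof}
Place the families $\M_S$, for $S=1,2,4,8,\dots$, on disjoint sets of
coordinates, and let $\M$ be their union. The dual norm of $\M$ is the
supremum of the dual norms of the components. Suppose that
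$\sum_ix_{ij}^2\leq n$ for all $j$ and put
$\xi=n^{-1/2}\sum_i\epsilon_ix_i$. Lemma \ref{lem:fixed} gives
\[
\E\|\xi\|_{\M*}^2\leq340+\sum_S\E\big(\|\xi\|_{\M_S*}^2-340\big)_+
\leq340+\sum_S\frac{34}S=408,
\]
which proves the first inequality. For $n\geq2$ let $S$ be the largest power
of two with $S2^S\leq n$. Then $n<2S\,4^S\leq8^S$, so $S>(\log_2n)/3$. Apply
Theorem \ref{thm:example} to this component, and then Proposition
\ref{prop:floor}.
\end{proof}

In the language of Banach spaces, the proof shows that the formal identity
from $c_0$ to the completion of $(\ell_2,\|\cdot\|_{\M*})$ has Rademacher type
2 but not martingale type 2.

\section{Conclusion and Future Work}

We have measured the room for improvement in the bounds of \cite{MP} on
bounded features and kernels. For diagonal families with $d\leq2^n$, after the
best comparison, the largest possible improvement is a factor of order
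$\sqrt{\ln\ln d}$, and a group Lasso with overlap realizes it. To gain this
factor an argument must use that the sample is fixed before the signs are
drawn. For every regularizer, diagonal or not, the advantage to be had from
this fact is at most of order $\sqrt\ell$.

Our results concern the worst case over a product of balls. The proof of Lemma
\ref{lem:key} assigns the blocks of a sample separately, and so it relies on
this product structure. It would be interesting to find the extremal ratios
when the data are instead constrained by a second system of overlapping
groups. Another question is whether natural group systems, such as paths or
connected sets in a graph, exhibit an unbounded gap. We have not tried to
optimize the numerical constants.

\begin{thebibliography}{99}

\bibitem{Bonami} A. Bonami. \'Etude des coefficients de Fourier des fonctions
de $L^p(G)$. \emph{Ann. Inst. Fourier}, 20:335--402, 1970.

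\bibitem{Cortes} C. Cortes, M. Mohri and A. Rostamizadeh. Generalization
bounds for learning kernels. \emph{ICML}, 2010.

\bibitem{GSJ} K. Gatmiry, J. Schneider and S. Jegelka. Computing optimal
regularizers for online linear optimization. arXiv:2410.17336, 2024.

\bibitem{JOV} L. Jacob, G. Obozinski and J.-P. Vert. Group Lasso with overlap
and graph Lasso. \emph{ICML}, 2009.

\bibitem{Joffe} A. Joffe. On a set of almost deterministic $k$-independent
random variables. \emph{Ann. Probab.}, 2:161--162, 1974.

\bibitem{KST} S. M. Kakade, K. Sridharan and A. Tewari. On the complexity of
linear prediction: risk bounds, margin bounds, and regularization.
\emph{NIPS}, 2008.

\bibitem{LO} R. Lata{\l}a and K. Oleszkiewicz. On the best constant in the
Khinchin--Kahane inequality. \emph{Studia Math.}, 109:101--104, 1994.

\bibitem{LD} D. Levy and J. C. Duchi. Necessary and sufficient geometries for
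gradient methods. \emph{NeurIPS}, 2019. arXiv:1909.10455.

\bibitem{MP} A. Maurer and M. Pontil. Structured sparsity and generalization.
arXiv:1108.3476, 2011.

\bibitem{MPR} A. Maurer, M. Pontil and B. Romera-Paredes. An inequality with
applications to structured sparsity and multitask dictionary learning.
\emph{COLT}, 2014. arXiv:1402.1864.

\bibitem{MST} S. J. Montgomery-Smith and M. Talagrand. The Rademacher cotype
of operators from $\ell_\infty^N$. \emph{Proc. Amer. Math. Soc.},
112:187--194, 1991.

\bibitem{Pinelis} I. Pinelis. Optimum bounds for the distributions of
martingales in Banach spaces. \emph{Ann. Probab.}, 22:1679--1706, 1994.

\bibitem{Pisier} G. Pisier. Factorization of operators through $L_{p\infty}$
or $L_{p1}$ and non-commutative generalizations. \emph{Math. Ann.},
276:105--136, 1986.

\bibitem{RST} A. Rakhlin, K. Sridharan and A. Tewari. Online learning via
sequential complexities. \emph{J. Mach. Learn. Res.}, 16:155--186, 2015.

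\bibitem{SST} N. Srebro, K. Sridharan and A. Tewari. On the universality of
online mirror descent. \emph{NIPS}, 2011. arXiv:1107.4080.

\bibitem{Talagrand} M. Talagrand. \emph{Upper and Lower Bounds for Stochastic
Processes}. Springer, 2014.

\bibitem{Wenzel} J. Wenzel. Uniformly convex operators and martingale type.
\emph{Rev. Mat. Iberoamericana}, 18:211--230, 2002.

\end{thebibliography}

\end{document}
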